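# Non-adaptive tomography of $n$ qubits: the square-root barrier falls at $n$ qubits of memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ samples are measured separately and non-adaptively, the minimax relative entropy risk of tomography is $N^{-1/2}$ up to logarithms. We ask how much an apparatus must carry from one sample to the next to improve this exponent. For $n$-qubit states, with $n$ fixed and $N\to\infty$, the answer is exactly $n$ qubits. With $n-1$ qubits of coherent memory, every non-adaptive apparatus has worst-case risk $\Omega((N\log N)^{-1/2})$. With $n$ qubits, a fixed finite list of two-outcome tests achieves risk $O(\log N/N)$ and infidelity $O(1/N)$. No joint measurement of all the samples has a better order in $N$. For states of rank at most $r$, memory dimension $r$ suffices and dimension $r/2$ does not; the dimensions in between are left open. At dimension $r/2$ or less, classical feedback needs $\Omega(\log N)$ bits to make up the difference.

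---

A classical probability can be estimated from $N$ trials with worst-case relative entropy $O(1/N)$. Ferrie and Blume-Kohout [1] showed that ordinary qubit tomography falls far short of this. Its minimax risk is $\Omega(N^{-1/2})$ for Pauli measurements, and $\Omega((N\log N)^{-1/2})$ for any separate measurements chosen in advance. They identified the cause as *sampling mismatch*. An eigenvalue of $\rho$ can vanish while every outcome probability stays positive, so small eigenvalues are seen only through a "noisy coin" [2]. Similar bounds hold in higher dimensions [3,4].

The known remedies for general states use resources that grow with $N$. One either measures more and more samples jointly [3,6,7], or adapts the measurement basis more and more precisely [4–7]. The qubit is an exception: Zhu and Hayashi [8] showed that a fixed measurement on pairs of qubits has Fisher information proportional to the quantum Fisher information at every state. In higher dimensions their measurements have this property at pure states and at the maximally mixed state. Recent tight bounds for few-sample measurements [9,10] concern trace distance, where mismatch does not change the power of $N$. Work on persistent quantum memory [11,12] has concentrated on how the cost of estimating properties grows with dimension.

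In this Letter we find how far the bound of Ref. [1] extends when the apparatus has a small quantum memory. It survives, with the same logarithm, for a memory of half the dimension of a sample, even one that stays coherent for the whole experiment. One more qubit removes sampling mismatch entirely. To our knowledge, the lower bound is new for every nontrivial memory, and the construction is new for mixed states in every dimension above two.

**Prerequisites:** The unknown state $\rho$ acts on $\mathbb C^d$ and has rank at most $r$, where $2\le r\le d$. Taking $r=d$ allows all states. We measure error by the relative entropy and by the infidelity,
$$D(\rho\|\hat\rho)=\mathrm{Tr}\,\rho(\log\rho-\log\hat\rho),\qquad 1-F=1-\|\sqrt\rho\sqrt{\hat\rho}\|_1^2 .$$
They satisfy $1-F\le D$. The *risk* is the expected value of $D$, and $\bar d_{\max}$ is its supremum over $\rho$. The estimate $\hat\rho$ may have any rank. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

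An *apparatus* has a memory $\mathbb C^W$, whose initial state is independent of $\rho$, and receives the samples one at a time. At step $t$ it applies one of $S$ instruments to the memory and the new sample. Instrument $s$ has Kraus operators
$$K_{t,s,y}:\mathbb C^W\otimes\mathbb C^d\to\mathbb C^W,\qquad \sum_yK_{t,s,y}^\dagger K_{t,s,y}=\mathbb 1 .$$
The outcome $y$ is recorded, and the estimate is computed from the complete record. The instruments may depend on $t$, on $N$ and on random numbers drawn in advance. The choice of $s$ may depend on all earlier outcomes.

The apparatus is *non-adaptive* if $S=1$. The memory is then the only route by which one sample can affect the treatment of another. The setting of Ref. [1] is $W=S=1$.

Ancillas used within a step are free, and a final measurement of the memory counts as part of the last step. Allowing several Kraus operators per outcome only hides information. For continuous outcomes, read sums over $y$ as integrals.

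**Minimax risk:** Our first result is a lower bound.

**Theorem 1.** *Let $2W\le r$, $c=r-2W+1$ and $N\ge3$. There is a constant $\gamma_r>0$, depending only on $r$, such that every apparatus and estimator satisfy*
$$\bar d_{\max}\ \ge\ \sup_\rho\mathbb E[1-F]\ \ge\ \gamma_r\times\begin{cases}\big(SN\log(SN)\big)^{-1/2},&c=1,\\[2pt] S^{-1/(2c)}N^{-1/2},&c\ge2.\end{cases}\tag{1}$$

The second result shows where this bound stops.

**Theorem 2.** *Let $W=r$. There is a list of $Q=O(rd^3\log d)$ two-outcome instruments, independent of $N$, with the following property. For $N\ge Q$, run each of them on $\lfloor N/Q\rfloor$ consecutive samples, starting from a prescribed memory state. This apparatus is non-adaptive, and it has an estimator with*
$$\sup_\rho\mathbb E[1-F]\le\frac CN,\qquad \bar d_{\max}\le\frac{C\log N}N,\tag{2}$$
*where $C$ is bounded by a polynomial in $d$.*

Two standard bounds (Appendix E) show that no measurement improves the orders in Eq. (2), and that risk $O(N^{-1/2})$ needs no memory. For non-adaptive tomography of $n$ qubits, with constants depending on $n$, we obtain the following rates.

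| Memory qubits | Minimax risk | Minimax infidelity |
|---|---|---|
| at most $n-2$ | $\Theta(N^{-1/2})$ | $\Theta(N^{-1/2})$ |
| $n-1$ | $\Omega((N\log N)^{-1/2})$ and $O(N^{-1/2})$ | the same bounds |
| at least $n$ | $\Theta(\log N/N)$ | $\Theta(1/N)$ |

The same table holds for states of rank at most $2^n$ in any larger fixed dimension. For example, one memory qubit is necessary and sufficient to reach the optimal rate on rank-two states.

Theorem 1 also limits feedback. A controller that keeps $b$ classical bits has $S\le2^b$. When $2W\le r$, reaching risk $N^{-1+o(1)}$ therefore requires $b\ge(c-o(1))\log_2N$. A quantum register of fixed size does what no classical register of fixed size can.

The lower bound generalizes the reduction to a noisy coin in Ref. [1]. We compare a state that has a null vector $a$ with a nearby state that gives $a$ a small weight. A Kraus operator $K$ that takes the memory from $\psi$ to $\phi$ tests the sample along the vector
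$$(\langle\psi|\otimes\mathbb 1)K^\dagger|\phi\rangle.\tag{3}$$
This test is noisy unless the vector is nearly parallel to $a$. The memory may learn about $a$, so we must allow $\psi$ and $\phi$ to depend on it. Together, however, they sweep out a variety of complex dimension at most $2W-2$, while $a$ ranges over dimension $r-1$. A random $a$ is rarely close to that variety. The number $c$ bounds its codimension, and the logarithm of Ref. [1] is the one that arises in codimension one.

To apply this over all $N$ steps, Appendix A simulates the memory by a classical process. The simulation uses the idea of reverse tests [13], also familiar from metrology [14].

**A noiseless coin:** The construction uses one kind of instrument, which we call a *coin*. It is specified by $k\le r$ orthonormal vectors $v_1,\dots,v_k\in\mathbb C^d$ and a state $\omega$ of a $k$-dimensional memory. Start the memory in $\omega$. For each sample, perform the projective test for
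$$|\Phi\rangle=\frac1{\sqrt k}\sum_{j=1}^k|j\rangle\otimes|v_j\rangle\tag{4}$$
and discard the sample. If the test succeeds, record a *click* and reset the memory to $\omega$. The reset is part of the fixed instrument, so no classical information is carried forward.

Define the $k\times k$ matrix $R_{jl}=\langle v_l|\rho|v_j\rangle$ and the rate
$$f(\rho)=\frac{2}{\mathrm{Tr}\,[(\mathbb 1+k\omega)R^{-1}]},\tag{5}$$
with $f=0$ if $R$ is singular. Appendix B shows that the number $h$ of clicks in $M$ samples satisfies
$$\mathbb E\Big(\sqrt{h/M}-\sqrt{f(\rho)}\Big)^2\le\frac{9(k+1)^2}{M}\qquad\text{for every }\rho.\tag{6}$$
Up to a constant, this is the accuracy of a noiseless coin with bias $f(\rho)$.

For $k=d$ and $\omega=\mathbb 1/d$, the bias is $1/\mathrm{Tr}\,\rho^{-1}$. This lies within a factor $d$ of the smallest eigenvalue, and so it vanishes on the *entire boundary* of the state space. No nonzero outcome probability of a single-sample measurement does that.

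Physically, a null vector of $R$ is a dark state of the memory: it never clicks and is never disturbed. The samples pump the memory into this state, which aligns the test with the kernel of $\rho$. The mechanism is that of coherent population trapping [15]. Driving a register with a stream of samples also underlies density matrix exponentiation [16].

**Estimators:** Appendix C constructs $Q$ coins whose rates determine $\sqrt\rho$ stably. For all states $\rho,\sigma$ of rank at most $r$,
$$\|\sqrt\rho-\sqrt\sigma\|_2\le\Lambda\max_{q\le Q}\Big|\sqrt{f_q(\rho)}-\sqrt{f_q(\sigma)}\Big|,\tag{7}$$
where $\Lambda$ is polynomial in $d$. The nonlinearity of the rates is essential. Balan and Dock [17] proved that, for matrices of rank above one, no finite family of linear probabilities satisfies such an inequality.

Let $M=\lfloor N/Q\rfloor$, and let $h_q$ be the number of clicks of coin $q$. Our estimator is a hedged least squares fit:
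$$\tilde\rho\in\underset{\operatorname{rank}\sigma\le r}{\arg\min}\sum_q\Big(\sqrt{h_q/M}-\sqrt{f_q(\sigma)}\Big)^2,\qquad \hat\rho=\Big(1-\frac1N\Big)\tilde\rho+\frac{\mathbb 1}{Nd}.\tag{8}$$
The minimum exists because each $f_q$ is continuous.

Since $\tilde\rho$ fits at least as well as $\rho$, the triangle inequality and Eqs. (6) and (7) give
$$\mathbb E\|\sqrt\rho-\sqrt{\tilde\rho}\|_2^2\le\frac{36\Lambda^2(r+1)^2Q}{M}.$$
The states $\tilde\rho$ and $\hat\rho$ commute, so $\|\sqrt{\tilde\rho}-\sqrt{\hat\rho}\|_2^2\le\|\tilde\rho-\hat\rho\|_1\le2/N$. Hence $\mathbb E\|\sqrt\rho-\sqrt{\hat\rho}\|_2^2\le\mathrm{poly}(d)/N$.

Theorem 2 now follows from $\lambda_{\min}(\hat\rho)\ge1/(Nd)$ and the inequalities [7, Facts 2.25 and 2.29, Theorem 2.32]
$$1-F\le\|\sqrt\rho-\sqrt{\hat\rho}\|_2^2,\qquad D(\rho\|\hat\rho)\le\Big(2+\log\frac1{\lambda_{\min}(\hat\rho)}\Big)\|\sqrt\rho-\sqrt{\hat\rho}\|_2^2.\tag{9}$$

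**Improving the constants:** The polynomial $C$ has very high degree, and we make no claim that Eq. (8) can be computed efficiently. If extra logarithms are acceptable, a simpler apparatus has much better dependence on $d$.

**Proposition 3.** *For $W=d$ and $N\ge2$, there is a non-adaptive apparatus whose expected infidelity is $O(d^5\log^2N/N)$ on all states. It uses a single projective test, together with readouts of the memory at predetermined times. None of its operations is conditioned on an outcome.*

Appendix D gives the proof. In particular, the improvement in the exponent does not depend on the conditional reset.

Two questions remain open. We have not determined the exponent for $r/2<W<r$, where the first case is a qutrit measured with one memory qubit. We also do not know whether the logarithm in Eq. (1) is needed when $2W=r\ge4$. Neither question affects the location of the threshold for qubit registers.

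## Appendix A: The minimax risk with a small memory

Here we prove Theorem 1. We use only states supported on a fixed subspace $\mathbb C^r$, and restrict the Kraus operators to $\mathbb C^W\otimes\mathbb C^r$. Operators that vanish there are dropped. Our prior will not depend on the instruments, so we may fix any random numbers and take the initial memory to be pure.

*The prior.* Draw a unit vector $a\in\mathbb C^r$ uniformly. For a number $0<p\le1/(2r)$, prepare one of
$$\rho_0=\frac{\mathbb 1-|a\rangle\langle a|}{r-1},\qquad\rho_1=(1-p)\rho_0+p|a\rangle\langle a|$$
with equal probability. We reveal $a$ to the estimator after the experiment, which can only lower the Bayes risk. Let $P_i^a$ be the law of the record under $\rho_i$.

For any estimate, put $z=\langle a|\hat\rho|a\rangle$. Monotonicity of fidelity under the test for $a$ gives
$$1-F(\rho_0,\hat\rho)\ge\tfrac12z,\qquad 1-F(\rho_1,\hat\rho)\ge\tfrac12(\sqrt p-\sqrt z)^2 .$$
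The two losses therefore sum to at least $p/4$. The Bretagnolle–Huber inequality [18] states that $\int\min(dP,dP')\ge\frac12e^{-D(P\|P')}$. Together with Jensen's inequality, it gives
$$\sup_\rho\mathbb E[1-F]\ge\frac p{16}\exp\big[-\mathbb E_aD(P_0^a\|P_1^a)\big].\tag{A1}$$

*The directions that can be tested.* For a Kraus operator $K$, let $Z_K\subset\mathbb P^{r-1}$ be the Zariski closure of the directions of the nonzero vectors (3). Define
$$\delta_K(a)=\min_{e\in Z_K}\big(1-|\langle e|a\rangle|^2\big),$$
where $e$ is normalized.

The vector (3) is linear in $\bar\psi\otimes\phi$. Thus $Z_K$ is the closure of a linear image of the Segre variety $\mathbb P^{W-1}\times\mathbb P^{W-1}$. It is irreducible and has dimension at most $2W-2$, so its codimension is at least $c$. Taking the closure of a linear image does not increase degree [19], so $\deg Z_K\le\binom{2W-2}{W-1}\le2^r$.

We use the following tube estimate of Beltrán and Pardo [20]. Let $Z\subset\mathbb P^{r-1}$ be a possibly singular equidimensional complex variety of codimension $c'\ge1$, and let $0<\epsilon\le1$. A uniform point makes an angle of sine at most $\epsilon$ with $Z$ with probability at most $C_r\deg(Z)\,\epsilon^{2c'}$, where $C_r$ depends only on $r$. Consequently there is a constant $A_r$ such that, for every $K$,
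$$\Pr_a[\delta_K(a)\le x]\le A_rx^c\qquad(0<x\le1).\tag{A2}$$

*A classical simulation.* Fix $a$. Suppose the memory is in a pure state $\psi$ and the instrument $\{K_y\}$ is applied. Put $B_y=K_y(|\psi\rangle\otimes\mathbb 1)$, and let $\Pi_y$ project onto the range of $B_y^\dagger$.

Both $\Pi_y\rho_0\Pi_y$ and $\Pi_y\rho_1\Pi_y$ are linear combinations of $\Pi_y$ and $\Pi_y|a\rangle\langle a|\Pi_y$. They therefore have a common orthonormal eigenbasis $\{e_{y,j}\}_j$ of that range. Since $B_y=B_y\Pi_y$, the unnormalized memory state after outcome $y$ is
$$B_y\rho_iB_y^\dagger=\sum_j\langle e_{y,j}|\rho_i|e_{y,j}\rangle\;B_y|e_{y,j}\rangle\langle e_{y,j}|B_y^\dagger .$$
So we can simulate the step by drawing $(y,j)$ with probability
$$q_i(y,j)=\|B_ye_{y,j}\|^2\,\langle e_{y,j}|\rho_i|e_{y,j}\rangle$$
and replacing $\psi$ by the normalization of $B_ye_{y,j}$.

By linearity and induction on $t$, the simulated outcomes $y$ have law $P_i^a$. Moreover, the extended record of pairs $(y,j)$ determines the current $\psi$ by a rule that depends on $a$ but *not on $i$*.

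*The information in one step.* Let $e$ be a unit vector and $\delta=1-|\langle e|a\rangle|^2$. Then
$$\langle e|\rho_0|e\rangle=\frac\delta{r-1},\qquad\langle e|\rho_1|e\rangle=p+\delta\,\frac{1-rp}{r-1}\ge\frac{p+\delta}{2r}.$$
These two numbers differ by at most $p$. Each $e_{y,j}$ lies in $Z_{K_y}$, and $\sum_j\|B_ye_{y,j}\|^2\le\|K_y\|_2^2$. Bounding relative entropy by $\chi^2$, we get
$$D(q_0\|q_1)\le\sum_{y,j}\frac{(q_0-q_1)^2}{q_1}\le2rp^2\sum_y\frac{\|K_y\|_2^2}{p+\delta_{K_y}(a)} .$$
The right side does not involve $\psi$.

In analogy with Ref. [1], define the *resolution* of instrument $s$ at step $t$ as
$$\beta_{t,s}(a)=\sum_y\frac{\|K_{t,s,y}\|_2^2}{Wr}\cdot\frac1{p+\delta_{K_{t,s,y}}(a)} .$$
The weights $\|K_{t,s,y}\|_2^2/(Wr)$ sum to one and do not depend on $a$. Apply the chain rule to the extended record and then discard the labels $j$. Using $2W\le r$, we obtain
$$D(P_0^a\|P_1^a)\le r^3p^2\sum_{t=1}^N\max_s\beta_{t,s}(a).\tag{A3}$$

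*Averaging over $a$.* For any $u\ge1$ we have $\max_s\beta_{t,s}\le u+\sum_s(\beta_{t,s}-u)_+$. The variable $1/(p+\delta_K)$ never exceeds $1/p$. By (A2), it exceeds $z\ge1$ with probability at most $A_rz^{-c}$. Convexity of $x\mapsto(x-u)_+$ then gives
$$\mathbb E_a\max_s\beta_{t,s}\le u+SA_r\int_u^{\max(u,1/p)}z^{-c}\,dz .\tag{A4}$$

If $c=1$, take $u=1$, so that (A4) equals $1+SA_r\log(1/p)$. Choose $p=\frac1{2r}(SN\log(SN))^{-1/2}$.

If $c\ge2$, take $u=S^{1/c}$, so that (A4) is at most $(1+A_r)S^{1/c}$. Choose $p=\frac1{2r}S^{-1/(2c)}N^{-1/2}$.

In both cases the mean of (A3) is bounded by a function of $r$ alone. Equation (A1) now gives Theorem 1. ∎

## Appendix B: The click statistics of a coin

Here we prove Eq. (6). Its left side is continuous in $\rho$, because $f\le2\lambda_{\min}(R)$ and the outcome probabilities are polynomials in $\rho$. We may therefore assume that $R$ is invertible.

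Put $H=R/k$. For a memory state $\tau$, tracing out the sample gives
$$\mathrm{Tr}_2\big[|\Phi\rangle\langle\Phi|(\tau\otimes\rho)\big]=H\tau .$$
So a click has probability $\mathrm{Tr}(H\tau)\ge\lambda_{\min}(H)>0$. Without a click, the unnormalized memory state is
$$\mathcal E(\tau)=\tau-H\tau-\tau H+\mathrm{Tr}(H\tau)\,\mathbb 1/k .\tag{B1}$$

Define
$$X=\tfrac12\big(kR^{-1}+(\mathrm{Tr}R^{-1})\mathbb 1\big).$$
Then $HX+XH=\mathbb 1+(\mathrm{Tr}R^{-1})H$ and $\mathrm{Tr}X=k\,\mathrm{Tr}R^{-1}$. It follows that $X-\mathcal E^\dagger(X)=\mathbb 1$.

Let $\theta$ be the waiting time for the next click, starting from $\tau$. Since $\mathcal E^t(\tau)\to0$, the sum for its mean telescopes:
$$\mathbb E\theta=\sum_{t\ge0}\mathrm{Tr}\,\mathcal E^t(\tau)=\mathrm{Tr}(X\tau).$$
Applying this formula to the memory after $t$ steps without a click, we also find
$$\mathbb E\theta^2\le2\sum_{t\ge0}\mathbb E(\theta-t)_+=2\sum_{t\ge0}\mathrm{Tr}[X\mathcal E^t(\tau)]\le2\|X\|\,\mathbb E\theta .$$

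Every click resets the memory to $\omega$, so the waiting times are independent and identically distributed. Their mean is $\mathrm{Tr}(X\omega)=1/f$. Write $\bar k=k+1$. Since
$$\|X\|\le\tfrac{\bar k}2\,\mathrm{Tr}R^{-1}\le\bar k/f,$$
their variance is at most $2\bar k/f^2$.

Imagine continuing the experiment until the first click after step $M$. This is click number $\nu=h+1$, a stopping time for the sequence of waiting times. Let $T>M$ be the step at which it occurs. Whatever the memory state at step $M$, we have $\mathbb E(T-M)\le\|X\|\le\bar k/f$. Wald's first and second identities give
$$\mathbb E\nu=f\,\mathbb ET\le fM+\bar k,\qquad\mathbb E(\nu-fT)^2\le2\bar k\,(fM+\bar k).$$

Because $(\sqrt\nu+\sqrt{fT})^2\ge1+fM$, it follows that $\mathbb E(\sqrt\nu-\sqrt{fT})^2\le2\bar k^2$. Also $|\sqrt\nu-\sqrt h|\le1$, and
$$\mathbb E\big(\sqrt{fT}-\sqrt{fM}\big)^2\le f\,\mathbb E(T-M)\le\bar k .$$
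Minkowski's inequality now yields
$$\Big[\mathbb E\big(\sqrt h-\sqrt{fM}\big)^2\Big]^{1/2}\le1+\sqrt2\,\bar k+\sqrt{\bar k}\le3\bar k,$$
which is Eq. (6). ∎

## Appendix C: From coins to quantum states

Here we choose the coins and prove Eq. (7). The rates determine Schur complements of $\rho$, and these determine a Cholesky factor. Both steps are stable in a basis that is suitably tilted against the eigenbasis.

*Choosing the bases.* Call an orthonormal basis $(b_j)$ *$\epsilon$-oblique* to an orthonormal basis $(u_j)$ if, for every $k\le d$, all singular values of $U_k=(\langle u_i|b_j\rangle)_{i,j\le k}$ are at least $\epsilon$.

**Lemma.** *There is a set $\mathcal B$ of $O(d^2\log d)$ orthonormal bases such that, for any two orthonormal bases, some member of $\mathcal B$ is $d^{-2}$-oblique to both.*

*Proof.* Fix $(u_j)$ and draw $(b_j)$ from the Haar measure. The matrix $U_d$ is unitary, so consider $k<d$. If $U_k$ has a singular value below $\epsilon$, then some column $j$ lies within $\sqrt k\,\epsilon$ of the span of the others.

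Condition on the vectors $b_l$ with $l\le k$ and $l\ne j$. Choose a unit vector $w\in\mathrm{span}(u_1,\dots,u_k)$ orthogonal to all of them. The distance from column $j$ to the span of the others is at least $|\langle w|b_j\rangle|$. The vector $b_j$ is uniform in a space of dimension $d-k+1$ that contains $w$, so
$$\Pr\big[|\langle w|b_j\rangle|^2\le x\big]\le(d-k)x .$$
Hence $(b_j)$ fails to be $\epsilon$-oblique with probability at most $\sum_kk^2(d-k)\epsilon^2\le d^4\epsilon^2/12$. For $\epsilon=2d^{-2}$, it is oblique to two given bases with probability at least $1/3$.

The unitary group has a $d^{-2}$-net in operator norm with at most $(3d^2)^{2d^2}$ points. By a union bound, $O(d^2\log d)$ independent bases serve every pair of net points with positive probability. Moving from a net point to a nearby basis changes each singular value by at most $d^{-2}$. ∎

*Choosing the coins.* For each $(b_j)\in\mathcal B$, each $k\le r$, and each vector
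$$v=b_k\qquad\text{or}\qquad v=v_{j,l}:=\frac{b_j+i^lb_k}{\sqrt2}\quad(j>k,\ \ l=0,1,2,3),$$
we include two coins. Both use the vectors $b_1,\dots,b_{k-1},v$. Their reset states are $\omega=\mathbb 1/k$ and $\omega=|k\rangle\langle k|$. In total, $Q\le8rd\,|\mathcal B|$.

Both sides of Eq. (7) are continuous. By density, we may assume that $\rho$ and $\sigma$ have rank exactly $r$ and that all their finitely many matrices $R$ are invertible.

Put $\kappa=d^2$ and $\Gamma=18\kappa^4$. Fix a member of $\mathcal B$ that is $\kappa^{-1}$-oblique to eigenbases of both states, each ordered by decreasing eigenvalue. Let $\eta$ denote the maximum on the right side of Eq. (7).

*Conditioning.* The following bounds hold for both states, and we write them for $\rho=\sum_j\lambda_j|u_j\rangle\langle u_j|$. Fix $k\le r$ and let $J=\mathrm{span}(b_1,\dots,b_{k-1})$. The Schur complement of $\rho$ is the Hermitian form on $J^\perp$ given by
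$$\Sigma(v)=\min_{z\in J}\langle v+z|\rho|v+z\rangle .$$
We claim that, for every unit vector $v\perp J$,
$$\Sigma(v)\le\Gamma\,\Sigma(b_k)\qquad\text{and}\qquad R\ge\frac{\Sigma(v)}\Gamma\,\mathbb 1,\tag{C1}$$
where $R$ is built from $b_1,\dots,b_{k-1},v$.

Obliqueness of $U_k$ gives $\langle x|\rho|x\rangle\ge\lambda_k\|x\|^2/\kappa^2$ on $\mathrm{span}(b_1,\dots,b_k)$. Hence $\Sigma(b_k)\ge\lambda_k/\kappa^2$. Obliqueness of $U_{k-1}$ provides a $z\in J$ with $\|z\|\le\kappa$ and $v+z\perp u_1,\dots,u_{k-1}$. Hence
$$\Sigma(v)\le2\kappa^2\lambda_k,$$
and the first claim follows.

For the second claim, let $x=\xi v+z$ be a unit vector with $z\in J$. If $|\xi|\ge1/(3\kappa)$, then $\langle x|\rho|x\rangle\ge\Sigma(v)/(9\kappa^2)$. Otherwise $k\ge2$ and $\|z\|\ge2/3$. The projection of $x$ onto $\mathrm{span}(u_1,\dots,u_{k-1})$ then has norm at least $\|z\|/\kappa-|\xi|\ge1/(3\kappa)$, so
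$$\langle x|\rho|x\rangle\ge\frac{\lambda_k}{9\kappa^2}\ge\frac{\Sigma(v)}\Gamma .$$
Since $R$ is the transpose of the compression of $\rho$ to $J\oplus\mathbb Cv$, this proves (C1).

*From rates to Schur complements.* Let $f$ and $f'$ be the rates of the two coins attached to $v$. Since $(R^{-1})_{kk}=1/\Sigma(v)$, Eq. (5) gives
$$\frac1f=\mathrm{Tr}R^{-1},\qquad\frac2{f'}=\mathrm{Tr}R^{-1}+\frac k{\Sigma(v)} .$$
With $\alpha_1=\sqrt f$ and $\alpha_2=\sqrt{f'/2}$, we thus have
$$\sqrt{\Sigma(v)/k}=g(\alpha_1,\alpha_2):=\big(\alpha_2^{-2}-\alpha_1^{-2}\big)^{-1/2}.$$

The second claim in (C1) implies $g^2\le\Gamma\alpha_1^2$. Equivalently, $(\alpha_1,\alpha_2)$ lies in the convex cone $\alpha_1\ge\sqrt{1+1/\Gamma}\,\alpha_2>0$. On this cone $g^2/\alpha_2^2=1+g^2/\alpha_1^2\le2\Gamma$, so
$$|\partial g/\partial\alpha_i|=(g/\alpha_i)^3\le(2\Gamma)^{3/2}\qquad(i=1,2).$$
The points for $\rho$ and $\sigma$ both lie in the cone. Integrating along the segment between them gives
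$$\Big|\sqrt{\Sigma_\rho(v)}-\sqrt{\Sigma_\sigma(v)}\Big|\le\eta':=2\sqrt d\,(2\Gamma)^{3/2}\eta .\tag{C2}$$

*From Schur complements to the state.* In the basis $(b_j)$, write $\rho=L_\rho L_\rho^\dagger$ with $L_\rho$ the $d\times r$ lower triangular Cholesky factor. Its $k$th column is the first column of the $k$th Schur complement, divided by the square root of the pivot. Put $x=\sqrt{\Sigma(b_k)}$ and $x_l=\sqrt{\Sigma(v_{j,l})}$. Polarization gives
$$L_{kk}=x,\qquad L_{jk}=\frac1{2x}\sum_{l=0}^3i^{-l}x_l^2\quad(j>k).$$

By the first claim in (C1), the arguments for both states lie in the convex cone $0<x_l\le\sqrt\Gamma\,x$. There, the moduli of the five partial derivatives of $L_{jk}$ sum to at most $4\sqrt\Gamma+2\Gamma\le6\Gamma$. With (C2), this gives $\|L_\rho-L_\sigma\|_2\le6d\,\Gamma\eta'$.

Finally, the Araki–Yamagami inequality [21] states that $\big\||A|-|B|\big\|_2\le\sqrt2\,\|A-B\|_2$, where $|A|=(A^\dagger A)^{1/2}$. Apply it to $L_\rho^\dagger$ and $L_\sigma^\dagger$, padded with zero rows. This proves Eq. (7) with $\Lambda=48\,d^{3/2}\Gamma^{5/2}$, and completes the proof of Theorem 2. ∎

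## Appendix D: A recipe without conditional resets

Here we prove Proposition 3. Take $k=d$ and $v_j=|j\rangle$ in Eq. (4). A *run* of length $T$ prepares the memory in $\mathbb 1/d$, performs the test on $T$ samples, and measures the memory with the Haar-uniform POVM. If there are $h$ clicks and the final outcome is $\phi$, form
$$Y=(-1)^h\,d\,\big[(d+1)|\phi\rangle\langle\phi|-\mathbb 1\big]^{\mathsf T}.$$
The bracket is an unbiased estimate of the memory state, and $\|Y\|_2^2\le2d^4$.

A click maps $\tau$ to $\mathrm{Tr}(H\tau)\mathbb 1/d$, where $H=\rho^{\mathsf T}/d$. The sign $(-1)^h$ therefore cancels the last term of (B1), leaving the map $\tau\mapsto\tau-H\tau-\tau H$. Hence
$$\mathbb EY=G_T(\rho):=(\mathbb 1-2\rho/d)^T .$$

Let $\ell$ be the largest integer with $\ell\,2^{\ell-1}\le N$. Then $\ell=O(\log N)$ and $T_*:=2^{\ell-1}\ge N/(4\ell)$. For each $T=1,2,4,\dots,T_*$, let $\bar Y_T$ be the average over $\lfloor N/(\ell T)\rfloor$ runs. It satisfies $\mathbb E\|\bar Y_T-G_T(\rho)\|_2^2\le4d^4\ell T/N$.

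Let $\tilde\rho$ be a state minimizing $\sum_TT^{-1}\|\bar Y_T-G_T(\sigma)\|_2^2$. The triangle inequality gives
$$\mathbb E\sum_TT^{-1}\|G_T(\rho)-G_T(\tilde\rho)\|_2^2\le\frac{16d^4\ell^2}N .\tag{D1}$$

We claim that, for $0\le y\le x\le1$,
$$(\sqrt x-\sqrt y)^2\le\frac1{T_*}+16\sum_T\frac{\big[(1-y)^T-(1-x)^T\big]^2}T .\tag{D2}$$
This is clear if $x\le1/T_*$. Otherwise take $T=1$ when $x>1/2$, and a listed $T$ with $1/4\le Tx\le1/2$ when $x\le1/2$. In either case $(1-x)^{T-1}\ge1/2$, so the bracket is at least $T(x-y)/2$. That term of the sum is then at least $Tx(\sqrt x-\sqrt y)^2/4$, which proves (D2).

Now let $\rho$ and $\sigma$ have eigenpairs $(\lambda_i,u_i)$ and $(\mu_j,w_j)$. For any real function $g$,
$$\|g(\rho)-g(\sigma)\|_2^2=\sum_{i,j}|\langle u_i|w_j\rangle|^2\big(g(\lambda_i)-g(\mu_j)\big)^2,$$
and the weights sum to $d$. Apply (D2) to each pair $2\lambda_i/d$, $2\mu_j/d$ with $\sigma=\tilde\rho$, and use (D1). The result is
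$$\mathbb E\|\sqrt\rho-\sqrt{\tilde\rho}\|_2^2\le\frac{128\,d^5\ell^2+2d^2\ell}N .$$
The first inequality in Eq. (9) finishes the proof. ∎

## Appendix E: Two standard bounds

These known facts supply the remaining entries of the table. We include short proofs for completeness.

*No measurement improves the orders in Eq. (2)* (compare [6,22]). Draw a Haar-random pure state $\psi$ and apply any joint measurement to $N$ samples. The operator $\int|\psi\rangle\langle\psi|^{\otimes(N+1)}d\psi$ is proportional to the symmetric projector. Contracting it with any effect on the first $N$ factors shows that the posterior mean has the form
$$\bar\rho=\frac{\mathbb 1+N\tau}{N+d}$$
for some state $\tau$. The posterior expected infidelity is therefore at least $(d-1)/(N+d)$.

The posterior expected relative entropy is $-\mathrm{Tr}\,\bar\rho\log\hat\rho$, which is at least the entropy of $\bar\rho$. By concavity, that entropy is smallest for pure $\tau$. It is therefore at least $\frac{d-1}{N+d}\log(N+d)$.

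*Risk $O(N^{-1/2})$ needs no memory.* Repeat an informationally complete POVM and project the linear inversion estimate onto the state space. The result obeys $\mathbb E\|\rho-\tilde\rho\|_2^2=O(1/N)$. Report $\hat\rho=(1-\epsilon)\tilde\rho+\epsilon\mathbb 1/d$ with $\epsilon=N^{-1/2}$.

Summing the scalar inequality $x\log(x/y)-x+y\le(x-y)^2/y$ with the weights of Appendix D gives
$$D(\rho\|\hat\rho)\le\frac{\|\rho-\hat\rho\|_2^2}{\lambda_{\min}(\hat\rho)} .$$
The expectation of the right side is $O(N^{-1/2})$ for fixed $d$.

## References

[1] C. Ferrie and R. Blume-Kohout, *Minimax quantum tomography: the ultimate bounds on accuracy*, arXiv:1503.03100.

[2] C. Ferrie and R. Blume-Kohout, *Estimating the bias of a noisy coin*, AIP Conf. Proc. **1443**, 14 (2012).

[3] J. Haah, A. W. Harrow, Z. Ji, X. Wu and N. Yu, *Sample-optimal tomography of quantum states*, arXiv:1508.01797.

[4] S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, *When does adaptivity help for quantum state learning?*, FOCS 2023.

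[5] D. H. Mahler, L. A. Rozema, A. Darabi, C. Ferrie, R. Blume-Kohout and A. M. Steinberg, Phys. Rev. Lett. **111**, 183601 (2013).

[6] A. Acharya and M. Guţă, *Minimax estimation of qubit states with Bures risk*, arXiv:1708.04941.

[7] S. T. Flammia and R. O'Donnell, *Quantum chi-squared tomography and mutual information testing*, Quantum **8**, 1381 (2024).

[8] H. Zhu and M. Hayashi, *Universally Fisher-symmetric informationally complete measurements*, arXiv:1709.06112.

[9] U. Keskin, J. Luo, M. Majid and M. Radzihovsky, *Tight lower bounds for state tomography with limited entanglement*, arXiv:2609.05718.

[10] A. Nayak and X. Zhou, *Optimal low-rank quantum state tomography with bounded-sample joint measurements*, arXiv:2609.10514.

[11] S. Chen, J. Cotler, H.-Y. Huang and J. Li, *Exponential separations between learning with and without quantum memory*, FOCS 2021.

[12] Y. Tao and H. Shen, *Structural lower bounds for quantum property estimation with persistent memory*, arXiv:2611.05792.

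[13] K. Matsumoto, *Reverse test and characterization of quantum relative entropy*, arXiv:1010.1030.

[14] R. Demkowicz-Dobrzański, J. Kołodyński and M. Guţă, Nat. Commun. **3**, 1063 (2012).

[15] E. Arimondo, *Coherent population trapping in laser spectroscopy*, Prog. Opt. **35**, 257 (1996).

[16] S. Lloyd, M. Mohseni and P. Rebentrost, *Quantum principal component analysis*, Nat. Phys. **10**, 631 (2014).

[17] R. Balan and C. B. Dock, *Lipschitz analysis of generalized phase retrievable matrix frames*, arXiv:2109.14522, Theorem 4.9.

[18] A. B. Tsybakov, *Introduction to Nonparametric Estimation* (Springer, 2009), Lemma 2.6.

[19] J. Heintz, *Definability and fast quantifier elimination in algebraically closed fields*, Theor. Comput. Sci. **24**, 239 (1983).

[20] C. Beltrán and L. M. Pardo, *Estimates on the distribution of the condition number of singular matrices*, Found. Comput. Math. **7**, 87 (2007).

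[21] H. Araki and S. Yamagami, *An inequality for Hilbert–Schmidt norm*, Commun. Math. Phys. **81**, 89 (1981).

[22] M. Hayashi, *Asymptotic estimation theory for a finite-dimensional pure state model*, J. Phys. A **31**, 4633 (1998).
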